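# Mistake Bounds and Flatness Determine When Maximising the Margin Costs a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider homogeneous linear classifiers which maximise, exactly or approximately, the margin of separable data in an arbitrary norm on $\mathbb R^d$. We ask when their worst-case risk after $n$ examples is of order $1/n$ rather than $(\ln n)/n$. For solutions achieving a fraction $1-1/n$ of the maximum margin, we show that two quantities determine the best constant in a $1/n$ bound: the optimal online mistake bound, and the number of well separated points in an almost flat piece of a sphere. The characterisation is dimension-free and holds up to polynomial distortion, constant factors in the margin and powers of the inverse margin. In particular, a $1/n$ bound on independent examples forces a polynomial mistake bound on adversarial ones. Conversely, a mistake bound yields a nearby norm with a $1/n$ bound. For the 1-norm, with $n$ and $d$ sufficiently large, insisting on a fraction $f$ close to 1 multiplies the best worst-case risk by a factor of order $\ln\frac1{1-f}$.

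## 1. Introduction

Algorithms such as ALMA (Gentile, 2001) and MICRA (Tsampouka & Shawe-Taylor, 2007) come with a limiting process which drives the achieved fraction $f$ of the maximum margin to 1. ALMA does so for a whole range of norms. The motive for taking this limit is generalisation, so it is natural to ask what the limit delivers.

For the Euclidean norm the answer is recent. A classifier with margin of order $\gamma$ on $n$ examples may have risk of order $\ln(\gamma^2n)/(\gamma^2n)$ (Grønlund et al., 2020; Larsen & Schalburg, 2025). Hanneke and Kontorovich (2026) proved that the exact maximum margin solution avoids the logarithm with high probability. Bousquet et al. (2020) had removed it from the bound in terms of the dimension.

Less is known in other norms. Ashlagi et al. (2026) study which Banach spaces permit learning with a margin at all. AdaBoost, which is associated with the 1-norm, is known to lose a logarithm (Høgsgaard et al., 2023; Høgsgaard, 2026), but this concerns particular runs of an algorithm and not the optimal hyperplane. The result closest in form to ours is due to Hanneke (2016): all consistent classifiers from a VC class avoid the logarithm exactly when the class has a finite star number. To our knowledge, the norms in which maximising the margin avoids the logarithm have not been characterised.

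Here we give such a characterisation. Although the question involves only independent examples, the answer involves the number $M$ of mistakes needed on an adversarial sequence. It also involves a number $F$ which measures the flat parts of the unit sphere. We prove the following for separable data and hyperplanes through the origin.

- For every norm, the best constant in a $1/n$ bound for solutions with $f=1-1/n$ is polynomially equivalent to $M\ln(2F/\gamma)$, up to constant factors in $\gamma$ and powers of $1/\gamma$ (Theorem 4). The main step uses critical percolation to turn an online adversary into a fixed distribution (Theorem 1).
- A family of norms either has a uniform $O(1/n)$ bound at every margin, or has worst-case risk $\Omega((\ln n)/n)$ at some margin. Boundedness of $F$ decides which (Corollary 1).
- Every norm is close to one whose maximum margin solutions have risk $O(M/n)$, up to a logarithm not involving $n$ (Theorem 5).
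- For the 1-norm, with $f$ near 1 and $n,d$ large enough, the best worst-case risk compatible with achieving the fraction $f$ has order $\frac{\ln d}{\gamma^2n}\ln\frac1{1-f}$ (Theorem 6). Thus the limit $f\to1$ can be harmful whichever algorithm performs it.

Section 2 introduces the quantities involved. Lower bounds are derived in Section 3, and upper bounds and the characterisation in Section 4. Section 5 treats the $p$-norms and Section 6 concludes.

## 2. Large Margin Classifiers in an Arbitrary Norm

Weight vectors belong to $\mathbb R^d$ with a norm $\|\cdot\|$. Patterns belong to the unit ball of the dual norm $\|y\|_*=\max_{\|u\|\le1}u\cdot y$. Negatively labelled patterns are replaced by their opposites, so that $u$ misclassifies $y$ when $u\cdot y\le0$. The letters $c,C$ denote positive absolute constants which may change from line to line, and $0<\gamma\le1$.

The maximum margin of a training set $S$ is
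$$\gamma(S)=\max_{\|u\|\le1}\min_{y\in S}u\cdot y=\min_{y\in\operatorname{conv}S}\|y\|_* ,\tag{1}$$
where the second equality is the minimax theorem. A vector $u\ne0$ *achieves the fraction* $f$ if $u\cdot y\ge f\gamma(S)\|u\|$ for all $y\in S$.

A distribution $P$ on patterns *has margin* $\gamma$ if some $u^*$ with $\|u^*\|\le1$ satisfies $u^*\cdot y\ge\gamma$ on its support. The risk of $u$ is $\operatorname{err}(u)=P(u\cdot y\le0)$. Let $\operatorname{err}_f(S)$ be the largest risk of a vector achieving the fraction $f$. It is attained and measurable, by upper semicontinuity. With $S$ consisting of $n$ independent draws from $P$, the constant we wish to determine is
$$A(\gamma)=\sup_{n\ge2}\ \sup_{P\text{ with margin }\gamma}\ n\,\mathbb E\operatorname{err}_{1-1/n}(S).$$

**The number of mistakes:** A set $W$ of weight vectors *$\epsilon$-shatters a tree of depth $L$* if there are points $w_\sigma\in W$, indexed by $\sigma\in\{\pm1\}^L$, with
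$$\sigma_t(z_t\cdot w_\sigma-b_t)\ge\epsilon,\qquad 1\le t\le L.\tag{2}$$
Here the pattern $z_t$ and the threshold $b_t$ depend only on $\sigma_1,\dots,\sigma_{t-1}$. Let $\dim_\epsilon W$ be the largest such $L$, and let $M(\epsilon)$ be its value for the unit ball.

This is the sequential fat-shattering dimension (Rakhlin et al., 2015). By the argument of Littlestone (1988), it is the optimal deterministic mistake bound for predicting the signs of $z_t\cdot w-b_t$ online, when $\|w\|\le1$ and these numbers have modulus at least $\epsilon$. Joining two trees at a new root gives the following property. If $W_1,W_2\subseteq W$ are nonempty and $\|z\|_*\le1$, then
$$\inf_{W_1}z\cdot w-\sup_{W_2}z\cdot w\ge2\epsilon\ \Longrightarrow\ \min_{i=1,2}\dim_\epsilon W_i<\dim_\epsilon W.\tag{3}$$

**Flatness:** A subset of the unit ball is *$\tau$-flat* if the norm varies by at most $\tau$ on its convex hull. Let $F(\epsilon)$ be the largest $m$ for which there is a $(1/m)$-flat set of $m$ points with mutual distances at least $\epsilon$. The functions $M$ and $F$ are finite by compactness, and $A,M,F$ are nonincreasing.

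**Lemma 1** *If $M(\epsilon)\ge L\lceil1/\tau\rceil$, some $\tau$-flat set $\epsilon$-shatters a tree of depth $L$. Consequently, $M(\epsilon)\le4F(2\epsilon)^2$.*

**Proof** For a string $\sigma$ of signs, let $\rho(\sigma)\le1$ be the least norm on the polyhedron defined by the inequalities (2) along $\sigma$. Start from the empty string and append $L$ signs whenever this can raise $\rho$ by more than $\tau$. This cannot happen $\lceil1/\tau\rceil$ times. Hence we reach a string $\sigma$ all of whose extensions by $L$ signs have $\rho\le\rho(\sigma)+\tau$. The least-norm points of these extensions lie in the polyhedron of $\sigma$, so they form the required set.

These $2^L$ points have mutual distances at least $2\epsilon$. Take the least $L$ with $2^L>F(2\epsilon)$, and $\tau=2^{-L}$. Then $M(\epsilon)<L2^L\le4F(2\epsilon)^2$. $\square$

## 3. Driving the Solution towards Unseen Patterns

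We first show that, on a flat set, maximising the margin can simulate a linear program.

Let $V$ be finite, and let $\mathcal H$ be a family of its subsets containing $\emptyset$ and at least one other set. An *$(\epsilon,\tau)$-representation* of $\mathcal H$ consists of a $\tau$-flat set $\{w_H:H\in\mathcal H\}$, patterns $z_v$ and numbers $b_v$ such that
$$\big|z_v\cdot w_H-b_v-\epsilon\,1[v\in H]\big|\le\tau\qquad(v\in V,\ H\in\mathcal H).$$
An inequality $\sum_va_vX_v\ge a_0$ is *admissible* if $\sum_v|a_v|\le4$ and $-1\le a_0\le1/2$.

**Lemma 2** *Let $0<\alpha\le1/2$ and let $\mathcal H$ have an $(\epsilon,\epsilon\alpha/33)$-representation. Fix between $1$ and $2|V|$ admissible inequalities which hold for the indicator vector of every nonempty $H\in\mathcal H$. Let $0<\lambda\le\ln|V|$ and $n\ge|V|^2$. Mark each $v$ independently as open with probability $e^{-\lambda}$, and as closed otherwise.*

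*There are a distribution with margin $\epsilon/40$, and a coupling of its samples of size $n$ with the marking, for which the following holds outside an event whose probability tends to $0$ uniformly as $|V|\to\infty$. If some nonempty $H\in\mathcal H$ is entirely open, then to every $u$ achieving the fraction $1-\alpha/12$ there corresponds $X\in\mathbb R^V$ such that*

1. *the fixed inequalities hold up to an additive error $\alpha$;*
2. *$X_v\le\alpha$ for every closed $v$;*
3. *$\operatorname{err}(u)\ge(\lambda/n)\,|\{v:X_v\ge1/2\}|$.*

**Proof** Put $\tau=\epsilon\alpha/33$ and $\theta=3\tau/\epsilon=\alpha/11$. Let $\rho$ be the least norm on the convex hull of the $w_H$. Two of these points are at least $\epsilon-2\tau$ apart, so $\rho\ge\epsilon/2-2\tau\ge\epsilon/3$. Separating the hull from the open ball of radius $\rho$ gives a vector $s$ with
$$\|s\|_*=1/\rho,\qquad1\le s\cdot w_H\le1+\theta .$$
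Evaluation at $w_\emptyset$ shows that $|b_v|\le\rho+2\tau\le2\rho$. Thus $x_v=(z_v-b_vs)/\epsilon$ satisfies
$$\|x_v\|_*\le3/\epsilon,\qquad\big|x_v\cdot w_H-1[v\in H]\big|\le\theta .$$

To an admissible inequality we attach the vector
$$y=(1+4\theta-a_0)\,s+\sum_va_vx_v .$$
Then $\|y\|_*\le20/\epsilon$ and $y\cdot w_\emptyset\ge1-a_0\ge1/2$. Also, $y\cdot w_H\ge1$ whenever the indicator of $H$ satisfies the inequality. Multiplied by $\epsilon/20$, these vectors become patterns with margin $\epsilon/40$. This common factor affects neither fractions nor risks, and we omit it.

Let $y_v=(1+4\theta)s-4x_v$ be the vector attached to $-4X_v\ge0$. Draw each $y_v$ with probability $\lambda/n$, and share the remaining probability equally among the vectors of the fixed inequalities.

All the latter are drawn, except with probability at most $2|V|e^{-|V|/4}$. The total number of draws of the $y_v$ is binomial with parameters $n$ and $\mu=|V|\lambda/n\le(\ln|V|)/|V|$. This law is within total variation distance $\mu$ of the Poisson law with the same mean (Barbour & Hall, 1984), under which the individual counts are independent Poisson variables of mean $\lambda$. Except with probability $\mu$, we may therefore identify the open elements with those whose $y_v$ is not drawn.

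Suppose that $H\ne\emptyset$ is entirely open. Then $w_H\cdot y\ge1$ on $S$ and $\|w_H\|\le\rho(1+\theta)$. Scale $u$ so that $\min_Su\cdot y=1$. Since $1-\alpha/12\ge1/(1+\theta)$, we get $\|u\|\le\rho(1+\theta)^2$, and hence $s\cdot u\le1+3\theta$.

Set $X_v=x_v\cdot u$. Every inequality whose vector was drawn gives
$$\sum_va_vX_v\ge1-(1+4\theta-a_0)(1+3\theta)\ge a_0-11\theta=a_0-\alpha .$$
This proves the first two claims. If $X_v\ge1/2$, then $u\cdot y_v\le(1+4\theta)(1+3\theta)-2<0$, which proves the third. $\square$

In the next theorem the linear program sends a unit flow through a forest whose nodes are blocked by the examples. At the critical blocking probability, the flow is forced along one long path of unseen patterns.

**Theorem 1** *For any norm and any $0<f\le1$, let*
$$K=\min\Big\{\ln n,\ (1-f)^{-1/2},\ \big(\gamma^4M(40\gamma)\big)^{1/9}\Big\}.$$
*If $K\ge C$, there is a distribution with margin $\gamma$ under which, with probability at least $1/25$, every weight vector achieving the fraction $f$ has risk at least $cK/n$.*

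**Proof** Let $k=\lfloor cK\rfloor$ with $c$ small, and put
$$\epsilon=40\gamma,\qquad\alpha=1/(864k^2),\qquad\tau=\epsilon\alpha/33 .$$
Let $V$ be the set of nodes of $k$ disjoint complete binary trees, each with $9k$ levels. Let $\mathcal H$ consist of $\emptyset$ and the root-to-leaf paths. We have $|V|\le2^{10k}$, so the choice of $k$ ensures $n\ge|V|^2$ and $f\ge1-\alpha/12$.

*Step 1: representing the paths.* Let $h=\lceil Ck\tau^{-2}\ln(3/\tau)\rceil$. Since
$$9kh\lceil1/\tau\rceil\le Ck^9\gamma^{-4}\le M(\epsilon),$$
Lemma 1 provides a $\tau$-flat set $\{w_\sigma\}$ satisfying (2) with $L=9kh$. Both signs occur at every node of the tree, so $|b_t|\le1$. Divide the indices into $9k$ consecutive blocks of length $h$, and define
$$\xi_j^\sigma(w)=\frac1h\sum_{t\in\text{block }j}\sigma_t(z_t\cdot w-b_t).$$
This affine function depends only on the first $j$ blocks of $\sigma$, and its linear part has dual norm at most 1. Moreover, $\xi_j^\sigma(w_\sigma)\in[\epsilon,2]$. By the pigeonhole principle there are numbers $e_j\ge\epsilon$ and a set $G\subseteq\{\pm1\}^L$ of density at least $(\tau/3)^{9k}$ such that
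$$e_j\le\xi_j^\sigma(w_\sigma)\le e_j+\tau\qquad(\sigma\in G,\ 1\le j\le9k).\tag{4}$$

Label the forest from the roots down. A node at level $j$ receives a string of $j$ blocks, which extends the string of its parent (the empty string for a root). The new block is drawn with fresh randomness, from the conditional law of the next block of a uniform element of $G$.

For a path $H$, let $w_H=w_\sigma$, where $\sigma\in G$ is the label of its leaf. Let $w_\emptyset$ be any fixed $w_\sigma$. To a node $v$ at level $j$ assign the affine function $(\epsilon/e_j)\xi_j$ determined by its label. If $v\in H$, then by (4) its value at $w_H$ is within $\tau$ of $\epsilon$.

Suppose that $v\notin H$. Given the label of the parent of $v$, the last block of $v$ is independent of $w_H$. If that block were uniform, $h\xi_j(w_H)$ would be a sum of $h$ martingale differences bounded by 2. The actual law of the whole label of $v$ is at most $(3/\tau)^{9k}$ times the uniform law. Azuma's inequality therefore gives
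$$\Pr\big(|\xi_j(w_H)|>\tau\big)\le2(3/\tau)^{9k}e^{-h\tau^2/8}.$$
There are at most $2^{21k}$ pairs $(v,H)$. By the choice of $h$, some labelling avoids all these events, and it yields an $(\epsilon,\tau)$-representation.

*Step 2: percolation.* Let each node be open with probability $1/2$. Let $Z_j$ count the nodes at level $j$ which are open together with all their ancestors. This is a branching process with offspring mean 1 and variance $1/2$. Hence $\mathbb EZ_j=k/2$, $\operatorname{Var}Z_j=jk/4$ and $\mathbb EZ_k^2=k^2/2$.

Let $\pi_j$ be the probability that an open path of $j$ nodes descends from a child of a given node. Then $\pi_0=1$ and $\pi_{j+1}=\pi_j-\pi_j^2/4$, so $1/\pi_{j+1}-1/\pi_j\in[1/4,1/3]$. For $k\ge3$, the number $\pi=\pi_{8k}$ therefore lies between $1/(3k)$ and $1/(2k)$.

Let $Y$ count the nodes at level $k$ which lie on an open root-to-leaf path. Given $Z_k$, it is binomial with parameters $Z_k$ and $\pi$. Thus
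$$\Pr(Y=1)\ge\mathbb EY-\mathbb EY(Y-1)\ge\frac{k\pi}2-\frac{k^2\pi^2}2\ge\frac1{12}.$$

Call a node *visible* if all its proper ancestors are open. The expected number of visible nodes is $9k^2$. By Markov's inequality, with probability at least $1/24$ we have both $Y=1$ and at most $216k^2$ visible nodes. On this event there is an open root-to-leaf path, and there are $k$ nodes common to all such paths.

*Step 3: the flow.* Apply Lemma 2 with $\lambda=\ln2$ and the inequalities
$$\frac1k\sum_{v\text{ a root}}X_v\ge\frac1k,\qquad X_{v'}+X_{v''}-X_v\ge0,$$
where the second is imposed for every node $v$ with children $v',v''$. Let $v^*$ be one of the $k$ common nodes.

The sum of $X_v$ over the roots is at least $1-k\alpha$. In this sum, repeatedly replace an open node other than $v^*$ by its two children, and discard the closed nodes. Each operation involves a different visible node and lowers the sum by at most $\alpha$. We never meet an open leaf, because every open root-to-leaf path passes through $v^*$. In the end only $v^*$ remains, so
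$$X_{v^*}\ge1-k\alpha-216k^2\alpha\ge1/2 .$$
The risk is thus at least $(k\ln2)/n$. For large $k$ this occurs with probability at least $1/25$. $\square$

Large flat sets are a second source of risk. The selection in the next proof follows the construction of good sets by Malliaris and Shelah (2014). The subsequent use of unseen singletons is the familiar coupon collector argument (Auer & Ortner, 2007; Hanneke, 2016).

**Lemma 3** *Let $0<\tau\le\epsilon\le1$, $m\ge2$ and $\kappa=\tau/(8m^2)$. If $F(2\epsilon)\ge\kappa^{-M(\tau/4)-1}$, then the family consisting of $\emptyset$ and $m$ singletons has an $(\epsilon,\tau)$-representation by a $\kappa$-flat set.*

**Proof** Let $W$ be a set realising $F(2\epsilon)$. It is $\kappa$-flat. While $W$ has a subset with at least $\kappa|W|$ points and smaller $\dim_{\tau/4}$, replace $W$ by that subset. There are at most $M(\tau/4)$ replacements, so in the end $|W|\ge1/\kappa$. Let $w_\emptyset$ be the mean of the final $W$.

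Fix a pattern $z$. Consider the $\lceil\kappa|W|\rceil$ points with the largest values of $z\cdot w$, and equally many with the smallest. By (3), the gap between these two groups is less than $\tau/2$. Hence all but a fraction $2\kappa$ of the values lie in an interval of length $\tau/2$, and their mean lies within $4\kappa$ of that interval. It follows that $|z\cdot(w-w_\emptyset)|\le\tau$ for all but a fraction $2\kappa$ of the points $w\in W$.

At most one point of $W$ is at distance less than $\epsilon$ from $w_\emptyset$. For each other point $w$, choose a pattern $z_w$ with $z_w\cdot(w-w_\emptyset)=\epsilon$ and put $b_w=z_w\cdot w_\emptyset$. Draw $m$ points independently and uniformly from $W$. They fail to give a representation with probability at most $m\kappa+2\kappa m(m-1)<1$. $\square$

**Theorem 2** *For any norm, $\ln F(80\gamma)\le C\,M(\gamma/7)\big(1+A(\gamma)+\ln(1/\gamma)\big)$.*

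**Proof** Put $\epsilon=40\gamma$ and $\tau=\epsilon/66$. We may assume $\epsilon\le1$, since otherwise $F(80\gamma)=1$. Suppose that the hypothesis of Lemma 3 holds for some $m$.

Form $\rho$, $s$ and $y_v$ as in the proof of Lemma 2, with $\alpha=1/2$. Take $n=m^2$, give each $y_v$ probability $(\ln m)/n$, and give the remaining probability to $s$. After scaling, this distribution has margin $\gamma$. If $m$ is at least an absolute constant $m_0\ge2$, then with probability at least $1/2$ the vector $s$ is drawn and some $y_v$ is not.

In that case $\gamma(S)\le\|s\|_*=1/\rho$. The vector $w_{\{v\}}$ has score at least 1 on $S$ and norm at most $\rho+\kappa$. It therefore achieves the fraction $1-3\kappa/\epsilon\ge1-1/n$, and it misclassifies $y_v$. Hence $A(\gamma)\ge\frac12\ln m$.

The hypothesis of Lemma 3 must consequently fail for $m=m_0\lceil e^{3A(\gamma)}\rceil$. Since $\tau/4\ge\gamma/7$, taking logarithms gives the claim. $\square$

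## 4. Upper Bounds and the Characterisation

Consider a rule which assigns to each training set, regardless of its order, a set of permitted weight vectors. Let $T$ be a list of $n+k$ patterns from the support of $P$. Let $\mathcal A(T)$ consist of the sets $B$ of $k$ positions for which some vector $u_B$ permitted for $T\setminus B$ misclassifies all of $B$. The following reduction is taken from Hanneke and Kontorovich (2026).

**Lemma 4** *Suppose that $\Lambda\ge1$ and $|\mathcal A(T)|\le e^{\Lambda+2k}$ for all $k$ and $T$. Then, with probability at least $1-\delta$, every permitted vector has risk at most $C(\Lambda+\ln(1/\delta))/n$.*

**Proof** Let $\mathcal E$ be the largest risk of a permitted vector. The moment $\mathbb E\mathcal E^k$ is at most the probability that one permitted vector misclassifies $k$ fresh patterns. By exchangeability,
$$\mathbb E\mathcal E^k\le\mathbb E|\mathcal A(T)|\Big/\binom{n+k}k\le e^{\Lambda+2k}(k/n)^k .$$
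Take $k=\lceil\Lambda+\ln(1/\delta)\rceil$ and apply Markov's inequality at the level $e^3k/n$. $\square$

A *sunflower* is a family of sets whose pairwise intersections all equal one set $B_0$. The parts outside $B_0$ are its *petals*. We exclude large sunflowers geometrically, and then count in the manner of Fox et al. (2023).

**Theorem 3** *For any norm put $m=F(\gamma/2)+1$. Suppose that $f\ge1-1/(2m)$, or that $f\ge1/2$ and $n\le2m$. If $P$ has margin $\gamma$, then with probability at least $1-\delta$*
$$\operatorname{err}_f(S)\le\frac Cn\Big(M(\gamma/4)\ln\frac m\gamma+\ln\frac1\delta\Big).$$

**Proof** Permit the vectors achieving the fraction $f$, scaled so that their least training score is $\gamma/2$. They lie in the unit ball. Put $N=\lceil8m/\gamma\rceil$ and $M=M(\gamma/4)$.

We claim that $\mathcal A(T)$ contains no sunflower $B_1,\dots,B_N$. Such a sunflower occupies at least $k+N-1$ positions, so the claim is immediate if $n\le2m$.

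Otherwise, suppose that one exists and put $\rho=\gamma/(2\gamma(T\setminus B_0))\le1/2$. Removing patterns cannot lower the maximum margin, so $\|u_{B_j}\|\le\rho/f\le\rho+1-f$. By (1), some convex combination $y_0$ of $T\setminus B_0$ has $\|y_0\|_*=\gamma/(2\rho)$. Since $N\ge2m$, there are $m$ petals which each carry weight at most $2/N$ in $y_0$. For these petals $y_0\cdot u_{B_j}\ge\gamma/2-4/N$. Every convex combination $u$ of the corresponding $m$ vectors thus satisfies
$$\rho-\frac4{\gamma N}\le\|u\|\le\rho+1-f .$$
So these vectors form a $(1/m)$-flat set. A pattern in the $i$th petal has score at most 0 under $u_{B_i}$ and at least $\gamma/2$ under the others. Their mutual distances are therefore at least $\gamma/2$, contradicting $m>F(\gamma/2)$.

We now identify an unknown $B\in\mathcal A(T)$ by membership questions. While at least two candidates remain, let $B_0$ be their intersection. Choose a maximal collection of candidates which are disjoint outside $B_0$. This is a sunflower, so its petals contain fewer than $Nk$ positions in total, and every candidate contains one of these positions. Ask about them until a positive answer is obtained. The intersection of the remaining candidates has then grown. Hence $Nk^2$ questions suffice altogether.

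By (3), whenever both answers to a question are possible, at least one of them lowers $\dim_{\gamma/4}\{u_B:B\text{ a candidate}\}$. Designate one such answer. A set $B$ gives at most $M$ designated answers, and it is determined by the times at which it gives them. Thus
$$|\mathcal A(T)|\le(Nk^2+1)^M\le\exp\big(M\ln(2NM^2)+2k\big),$$
where we used $M\ln(k/M)\le k$. Lemma 1 gives $M\le4m^2$, and Lemma 4 completes the proof. $\square$

**Theorem 4** *For any norm, the function $\Lambda(\gamma)=M(\gamma)\ln\big(2F(\gamma)/\gamma\big)$ satisfies*
$$A(\gamma)\le C\Lambda(\gamma/4),\qquad\Lambda(\gamma)\le C\gamma^{-9}\big(1+A(c\gamma)\big)^{19}.$$
*Moreover, $M(40\gamma)\le C\gamma^{-4}(1+A(\gamma))^9$.*

**Proof** For $n\ge2$, the fraction $f=1-1/n$ meets one of the conditions of Theorem 3. Integrating the tail bound gives the first inequality. Theorem 1, with this $f$ and large $n$, gives the last. Theorem 2 gives
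$$\Lambda(\gamma)\le C\,M(\gamma/560)^2\big(1+A(\gamma/80)\big)/\gamma .$$
Substituting the bound on $M$ yields the second inequality. $\square$

The qualitative form of this result also covers exact maximisation, with any way of breaking ties.

**Corollary 1** *Consider any family of norms, in dimensions which may vary.*

*(a) Suppose that $F(\epsilon)$ is bounded over the family for every $\epsilon>0$. Then for each $\gamma$ there are $f<1$ and $C_\gamma$ such that, for every norm in the family and every distribution with margin $\gamma$, we have $\operatorname{err}_f(S)\le(C_\gamma+C\ln(1/\delta))/n$ with probability at least $1-\delta$.*

*(b) Otherwise there is $\gamma>0$ with the following property. For every large $n$, there are a norm in the family and a distribution with margin $\gamma$ under which, with probability at least $1/25$, all maximum margin solutions have risk at least $c(\ln n)/n$.*

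**Proof** Part (a) follows from Theorem 3 and Lemma 1.

For (b), if $M(\epsilon)$ is unbounded for some $\epsilon$, apply Theorem 1 with $f=1$. If not, choose $\epsilon$ for which $F(2\epsilon)$ is unbounded. Put $m=\lfloor\sqrt n\rfloor$ and $\alpha=1/(4m)$. For some norm in the family, Lemma 3 applies with $\tau=\epsilon\alpha/33$.

Use Lemma 2 with $\lambda=\ln m$ and the single inequality $\frac1m\sum_vX_v\ge\frac1m$. With probability at least $1/e$, exactly one $v$ is open. Then $X_v\ge1-2m\alpha=1/2$, so the risk is at least $(\ln m)/n$. $\square$

The dependence on $F$ can always be removed by a small change of norm. The construction follows the renorming ideas of Enflo (1972) and Pisier (1975), together with the covering argument of Rakhlin et al. (2015).

**Theorem 5** *Fix a norm, $\gamma$ and $1/2\le f<1$, and put $M=M(\gamma/960)$. There is a norm $|\cdot|$ with $\|u\|\le|u|\le\|u\|/f$ for which the following holds. Its maximum margin solutions achieve the fraction $f$ in the original norm. If $P$ has margin $\gamma$ in the original norm, then with probability at least $1-\delta$ they all have risk at most*
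$$\frac Cn\Big(M\ln\frac M{\gamma(1-f)}+\ln\frac1\delta\Big).$$

**Proof** Put $\beta=\gamma/48$ and $\zeta=\beta/20$, so that $M=M(\zeta)$. Let $Q=\lceil(CM/\beta)^3\rceil$.

*Step 1: a finite set of predictors.* Take a grid of at most $2/\zeta$ points of $[-1,1]$ which approximates that interval within $\zeta$. To predict $z\cdot u$ for an unknown $u$, maintain a set $W\ni u$, initially the unit ball. For a grid point $g$ let
$$W_g=\{w\in W:|z\cdot w-g|\le\zeta\}.$$
Predict a grid point for which $W_g$ is nonempty and $\dim_\zeta W_g=\dim_\zeta W$, or 0 if there is none. If the error exceeds $5\zeta$, replace $W$ by $W_g$ for a grid point $g$ within $\zeta$ of $z\cdot u$.

By (3), each such correction lowers the dimension, so there are at most $M$ corrections. Enumerating their times and grid values gives at most $(1+2Q/\zeta)^M$ online predictors. For every $u$ in the unit ball and all patterns $z_1,\dots,z_Q$, one of them is within $5\zeta$ of $z_t\cdot u$ for all $t$.

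*Step 2: long steps of a martingale.* Consider a finite martingale in the unit ball whose steps are fair signs times vectors determined by the past. Let $u$ be its final value, and let $N$ count its steps of norm at least $\beta$.

Write the $t$th such step as $\sigma_td_t$, and choose a pattern $z_t$ with $z_t\cdot d_t=\|d_t\|$. For $t>N$ use $z_t=0$ and a fresh sign. The martingale property gives $\mathbb E\,\sigma_tz_t\cdot u\ge\beta\Pr(N\ge t)$. Step 1 and the maximal inequality for finitely many sub-Gaussian sums then give
$$\beta Q\Pr(N\ge Q)\le\mathbb E\sum_{t\le Q}\sigma_tz_t\cdot u\le5\zeta Q+\sqrt{2QM\ln(1+2Q/\zeta)}\le\beta Q/2 .$$
This holds from any starting point. Restarting after every $Q$ long steps, we obtain $\mathbb EN\le2Q$.

*Step 3: the new norm.* Let $U(u)$ be the supremum of $\mathbb EN$ over such martingales started at $u$. The function $U$ is even, and prefixing one step shows that
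$$U\Big(\frac{u+u'}2\Big)\ge\frac{U(u)+U(u')}2+1\big[\|u-u'\|\ge2\beta\big].$$
Being bounded and midpoint concave, $U$ is concave and continuous on the open unit ball. Hence $\psi(u)=(U(0)-U(u/3))/(2Q)$ is even and convex on $\|u\|\le2$, with values in $[0,1]$.

Put $\nu=1-f$, and let $|\cdot|$ be the norm whose unit ball is $\{u:\|u\|+\nu\psi(u)\le1\}$. Then $\|u\|\le|u|\le\|u\|/f$, which implies the claim about the fraction. In the new norm $P$ has margin $\gamma/2$. Denoting the new quantities by primes, we also have $M'(\gamma/8)\le M(\gamma/16)\le M$.

Let $u,u'$ belong to the new unit ball, with $|u-u'|\ge\gamma/4$. Put $r=\max(|u|,|u'|)\in[\gamma/8,1]$. The points $u/r$ and $u'/r$ are at least $\gamma/8=6\beta$ apart in the old norm. Their midpoint $x$ therefore satisfies
$$\|x\|+\nu\psi(x)\le1-\nu/(2Q).$$
For $t=\nu/(4Q)$, convexity gives $\psi((1+t)x)\le(1-t)\psi(x)+t\psi(2x)\le\psi(x)+t$. So $(1+t)x$ is in the new unit ball and $|x|\le1-t/2$.

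The new norm thus varies by at least $\gamma t/16$ on the segment $[u,u']$. It follows that $F'(\gamma/4)\le64Q/(\gamma\nu)$. Theorem 3, applied to the new norm at margin $\gamma/2$, completes the proof. $\square$

**Remark 1** The dependence on $M$ cannot be removed in this way, since a change of norm by a bounded factor only rescales the argument of $M$. This dependence is a property of margin maximisation, and other learners can avoid it.

To see this, take as pattern spaces the finite-dimensional subspaces of the nonreflexive space of type 2 constructed by James (1978). Type 2 means that $\mathbb E\|\sum_{i\le m}\pm y_i\|_*=O(\sqrt m)$ for patterns $y_i$, so only $O(\gamma^{-2})$ patterns can be shattered with margin $\gamma$. The learner of Aden-Ali et al. (2023) for partial concept classes then has risk $O((\gamma^{-2}+\ln(1/\delta))/n)$.

On the other hand, nonreflexivity gives $\epsilon>0$ and arbitrarily long sequences in the two unit balls with $w_j\cdot y_i=2\epsilon\,1[j\le i]$ (James, 1964). Binary search shows that $M(\epsilon)$ is unbounded. By Theorem 1, the worst-case risk of margin maximisation over this family is $\Omega((\ln n)/n)$ at some fixed margin, for every choice of uniformly equivalent norms.

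## 5. The $p$-Norms and the 1-Norm

For the usual norms sharper estimates are possible. We begin by adapting the entropy induction of Hanneke and Kontorovich (2026), with the gap in Jensen's inequality replacing their variance.

**Lemma 5** *Let $\Phi$ and $\psi$ be continuous convex functions from the unit ball to $[0,1]$, with $\Phi-\nu\psi$ convex for some $0<\nu\le1$. Suppose that*
$$\frac{\psi(u)+\psi(u')}2-\psi\Big(\frac{u+u'}2\Big)\ge\mu>0\quad\text{whenever }\|u-u'\|\ge\gamma/2 .$$
*If $P$ has margin $\gamma$, then with probability at least $1-\delta$ every minimiser of $\Phi$ subject to $u\cdot y\ge\gamma/2$ on $S$ has risk at most $C\big(\mu^{-1}\ln(2/\nu)+\ln(1/\delta)\big)/n$.*

**Proof** Let $\mathcal B\subseteq\mathcal A(T)$ be nonempty with intersection $B_0$, and let $B$ be uniform on $\mathcal B$. Put $\bar u=\mathbb Eu_B$ and $J=\mathbb E\psi(u_B)-\psi(\bar u)\in[0,1]$. The function $\Gamma(J)=J\ln(e^2/(\nu J))$, with $\Gamma(0)=0$, is increasing and concave on $[0,1]$. We show by induction on $|\mathcal B|$ that
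$$\ln|\mathcal B|\le\Gamma(J)/(2\mu)+2(k-|B_0|).$$
Lemma 4 then gives the result. The case $|\mathcal B|=1$ is trivial.

Split $\mathcal B$ according to a position $i$ with $q=\Pr(i\in B)\in(0,1)$. Let $\bar u_1$ and $\bar u_0$ be the means of $u_B$ given $i\in B$ and $i\notin B$. The average of $J$ over the two parts is $J-\Delta$, where
$$\Delta=q\psi(\bar u_1)+(1-q)\psi(\bar u_0)-\psi(\bar u)>0 .$$
The intersection grows in the part where $i\in B$, and does not shrink in the other. By the chain rule for entropy and the concavity of $\Gamma$, it suffices to find $i$ for which the binary entropy satisfies
$$h(q)\le2q+\Delta\,\Gamma'(J)/(2\mu).\tag{5}$$

If $q>1/2$ for some such $i$, then (5) holds. Otherwise put $g=2y_i\cdot(\bar u_0-\bar u_1)/\gamma\ge1$, and choose $i$ to maximise $\theta=qg$.

Every pattern outside $B_0$ has score at least $(1-\theta)\gamma/2$ under $\bar u$. Hence $(\bar u+\theta u^*)/(1+\theta)$ is feasible for $T\setminus B$ for every $B\in\mathcal B$. It follows that $\Phi(u_B)\le\Phi(\bar u)+\theta$, and so $\nu J\le\theta$.

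We have $\|\bar u_0-\bar u_1\|\ge g\gamma/2$. By convexity, dilating a segment about its midpoint by the factor $g$ multiplies the midpoint gap of $\psi$ by at least $g$. The gap is also concave in the mixing weight, so $\Delta\ge2qg\mu=2\mu\theta$. With $\theta'=\min(\theta,1)\ge\max(q,\nu J)$ we get
$$h(q)\le q\ln\frac eq\le\theta'\ln\frac e{\theta'}\le\theta\ln\frac e{\nu J}\le\frac{\Delta\,\Gamma'(J)}{2\mu},$$
which proves (5). $\square$

**Example 1** For the $p$-norm with $1<p\le2$, take $\Phi=\psi=\|u\|_p^2$. The inequality
$$\tfrac12\big(\|x+x'\|_p^2+\|x-x'\|_p^2\big)\ge\|x\|_p^2+(p-1)\|x'\|_p^2\tag{6}$$
(Ball et al., 1994) gives $\mu=(p-1)\gamma^2/16$. The maximum margin solution therefore has, with probability at least $1-\delta$, risk at most
$$\frac Cn\Big(\frac1{(p-1)\gamma^2}+\ln\frac1\delta\Big).$$
The same holds for the Schatten $p$-norms, which also satisfy (6).

At $p=1$ the behaviour changes. The representation in the next proof is an elementary version of known facts about polytopes spanned by random sign vectors (Litvak et al., 2005).

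**Theorem 6** *Consider the 1-norm on $\mathbb R^d$, $d\ge3$, with patterns in $[-1,1]^d$.*

*(a) For every $\gamma$ and $0<f<1$ there is a rule which, on distributions with margin $\gamma$, achieves the fraction $f$ and has, with probability at least $1-\delta$, risk at most*
$$\frac Cn\Big(\frac{\ln d}{\gamma^2}\ln\frac4{1-f}+\ln\frac1\delta\Big).$$

*(b) Let $\gamma\le1/40$, $0.999\le f\le1$ and $\min(n,d)\ge(\gamma^{-1}\ln d)^C$. There is a distribution with margin $\gamma$ under which, with probability at least $1/2$, every weight vector achieving the fraction $f$ has risk at least*
$$c\,\frac{\ln d}{\gamma^2n}\,\ln\min\Big\{n,\ d,\ \frac1{1-f}\Big\}.$$

**Proof** (a) Put $p=1+1/\ln d$, so that $\|u\|_1/e\le\|u\|_p\le\|u\|_1$. Apply Lemma 5 with
$$\psi=\|u\|_p^2,\qquad\Phi=\tfrac12\big(\|u\|_1^2+(1-f)\|u\|_p^2\big),\qquad\nu=\tfrac12(1-f).$$
By (6) we may take $\mu=\gamma^2/(16e^2\ln d)$. Comparison with a feasible vector of least 1-norm shows that the minimiser achieves the fraction $(2-f)^{-1/2}\ge f$.

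(b) Put $\epsilon=40\gamma$, and let $K$ be the largest multiple of 10 not exceeding $(\ln d)/(2\epsilon^2)$. Set
$$r=\Big\lfloor\min\Big\{n^{1/10},\ d^{1/10},\ \frac1{240(1-f)}\Big\}\Big\rfloor,\qquad m=Kr,\qquad\alpha=\frac1{20r},\qquad\tau=\frac{\epsilon\alpha}{33}.$$
The assumptions ensure that $K$ exceeds any prescribed constant, that $r\ge4$ and $n\ge m^2$, and that $f\ge1-\alpha/12$. Let $V=\{1,\dots,m\}$, and let $\mathcal H$ consist of $\emptyset$ and the sets of size $0.9K$.

For a uniform $\sigma\in\{\pm1\}^V$ put $D_H(\sigma)=\prod_{v\in H}(1+\epsilon\sigma_v)\ge0$. Then
$$\mathbb ED_H=1,\qquad\mathbb E\,\sigma_vD_H=\epsilon\,1[v\in H],\qquad\mathbb ED_H^2\le e^{\epsilon^2K}\le\sqrt d .$$
Draw a batch of $\lceil32(m+1)\sqrt d/\tau^2\rceil$ independent sign vectors. For a fixed $H$, Chebyshev's inequality shows that with probability at least $1/2$ the batch averages of $D_H$ and of all the $\sigma_vD_H$ are within $\tau/4$ of their means. With $m+1$ independent batches, a union bound gives an outcome in which every $H$ has such a batch. The total number of vectors drawn is at most $CK^2r^4\sqrt d/\gamma^2\le d$.

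Assign one coordinate to each vector drawn. Let $z_v$ list their $v$th signs, padded with zeros, and put $b_v=0$. Let $w_H$ be the probability vector supported on a successful batch for $H$ and proportional to $D_H$ there. The 1-norm is constant on probability vectors, so this is an $(\epsilon,\tau)$-representation.

Apply Lemma 2 with $\lambda=\ln r$ and the inequalities
$$-X_v\ge-1\quad(v\in V),\qquad\frac1m\sum_vX_v\ge\frac{0.9}r .$$
By Chebyshev's inequality, the number of open elements lies between $0.9K$ and $1.1K$ except with probability $100/K$. In that case some nonempty $H\in\mathcal H$ is entirely open. If $\ell$ open elements have $X_v\ge1/2$, then
$$0.8K=0.9K-2m\alpha\le\sum_{v\text{ open}}X_v\le0.55K+\ell\,(1/2+\alpha).$$
Hence $\ell\ge K/4$, and the risk is at least $(K\ln r)/(4n)$. $\square$

**Remark 2** At constant confidence, the two parts of Theorem 6 match when $1/(1-f)\le\min(n,d)$. Under the conditions of part (b), exact maximisation of the 1-norm margin loses a factor of order at least $\ln\min(n,d)$ in the worst case, compared with the rule of part (a) at $f=1/2$. In the language of boosting, part (b) uses base predictions in $[-1,1]$, and we do not claim it for binary ones.

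## 6. Conclusions

We characterised the norms in which maximising the margin yields a dimension-free $1/n$ bound on the risk. There are two obstructions. Large flat pieces of the unit sphere let the optimisation locate regions missed by the sample, and a small change of norm removes them. A large online mistake bound survives every bounded change of norm, even in spaces where other learners attain the rate $1/n$. The fraction of the margin achieved is therefore not always a guide to worst-case generalisation, and for the 1-norm we determined the order of the loss incurred as it approaches 1.

The general characterisation is only polynomial. Theorem 1 is informative when $M$ is much larger than $\gamma^{-4}$, and it reaches its full strength only at sample sizes exponential in a power of $\gamma^4M$. We do not know the correct exponent of $M$ between the $1/9$ of Theorem 1 and the $1$ of Theorem 5.
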